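# Online Convex Optimization with Linear Switching Cost and Delayed Gradients: The Optimal Competitive Ratio for Every Jump Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with linear switching cost when each action must be chosen from gradients of earlier cost functions. The functions are $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. No algorithm is competitive here unless the motion of the minimizers is restricted, and we ask which features of that motion determine the best competitive ratio. For every budget on the jumps of the minimizers that ignores their order, we find the optimal dimension-free ratio up to an absolute constant. It is $\Theta(\kappa^{1/3}+LP)$ for path length at most $P$, $\Theta(\kappa^{1/3}+\kappa^{1/5}(L\sqrt S)^{4/5}+L\sqrt S)$ for squared path length at most $S$, and $\Theta(\kappa^{1/3}(1+L\Delta)^{2/3}+L\Delta)$ for jumps of size at most $\Delta$. Our algorithm is deterministic and uses $O(\sqrt\kappa\log 2\kappa)$ gradients per round. The lower bounds hold for randomized algorithms that know all past functions completely. We also show that the price of not knowing the budget is a factor of $\Theta(\kappa^{1/9})$.

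## 1. Introduction

In online convex optimization (OCO), an algorithm commits to an action $x_t$ in a convex set $\mathcal X\subseteq\mathbb R^d$ before it learns the convex cost $f_t$ [1]. In applications such as the right-sizing of data centers [2], changing the action is itself expensive. With linear switching cost, an algorithm $\mathcal A$ pays

$$C_{\mathcal A}=\sum_{t=1}^T \big(f_t(x_t)+\|x_t-x_{t-1}\|\big). \tag{1}$$

Its competitive ratio is the worst-case value of $C_{\mathcal A}/C_{\mathsf{OPT}}$, where $\mathsf{OPT}$ minimizes (1) in hindsight.

This problem has mostly been studied in the *full information* setting, where $f_t$ is shown before $x_t$ is chosen. There, ratio $2$ is achievable for $d=1$ [3], while general convex functions force ratio $\Omega(\sqrt d)$ [4]. For $L$-smooth and $\mu$-strongly convex functions with $\kappa=L/\mu$, Argue, Gupta and Guruganesh [5] proved the dimension-free bounds $O(\sqrt\kappa)$ and $\Omega(\kappa^{1/3})$. He, Yang, Jiang and Zhang [6] recently closed this gap with an $O(\kappa^{1/3})$-competitive algorithm.

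Senapati and Vaze [7] introduced the *limited information* setting, where the only new information at time $t$ consists of gradients of $f_{t-1}$. Let $x_t^\star$ be the minimizer of $f_t$, put $x_0^\star=x_0$, and call $\delta_t=\|x_t^\star-x_{t-1}^\star\|$ the $t$-th *jump*. Write $P=\sum_t\delta_t$ for the path length and $S=\sum_t\delta_t^2$ for the squared path length. They showed [7, Theorem 4] that online multiple gradient descent (OMGD) [8] has ratio at most

$$LP+\frac{3P^2}{2S}+8\kappa+\frac{12P}{\mu S}. \tag{2}$$

They also gave a lower bound of the same form [7, Lemma 15]. However, its instance has $L=\mu$ and two jumps of order $1/\mu$, so every term of (2) is an absolute constant there. This leaves the following question open.

> Which features of the motion of the minimizers determine the best competitive ratio when gradients are delayed?

The difficulty comes from the following choice. Suppose that the minimizer walks a distance $\rho$ while the costs have curvature $\mu$.

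- An algorithm that *lags* behind can be charged about $L\rho^2$ by one steep function. If $\mathsf{OPT}$ followed the minimizer, it has paid only $\rho$.
- An algorithm that *chases* the minimizer can be charged about $L\delta_t^2$ for each later sideways jump. If $\mathsf{OPT}$ never moved, it pays only about $\mu\rho^2$ per round.

We show that this choice, a single large jump, and the full information barrier $\kappa^{1/3}$ are the only obstacles.

**Notation:** All norms are Euclidean, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide absolute constants only. For a finite nonnegative sequence $\delta$, let $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$ be its entries in decreasing order, and put

$$P_k=\sum_{i\le k}\delta_{(i)},\qquad S_k=\sum_{i\le k}\delta_{(i)}^2 .$$

## 2. Contributions

Our results are stated in terms of the quantity

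$$\Gamma(\delta)=\max\left\{\kappa^{1/3},\ \ L\delta_{(1)},\ \ \max_{k}\ \min\Big\{LP_k,\ \Big(\frac{\kappa L^2S_k}{k}\Big)^{1/3}\Big\}\right\}. \tag{3}$$

A *budget* $\mathcal B$ is a restriction on the jump sequence, such as a bound on $P$, on $S$, on another $\ell_p$ norm, or on several of these at once (Definition 1). We write $\Gamma(\mathcal B)=\sup_{\delta\in\mathcal B}\Gamma(\delta)$.

### 2.1 Known Budget

1. We give a deterministic algorithm, lag-or-chase (LoC), whose ratio on any budget $\mathcal B$ is $O(\Gamma(\mathcal B))$ (Theorem 1).

2. Every algorithm has ratio at least $\Gamma(\mathcal B)/160$, even if it is randomized and knows $f_1,\dots,f_{t-1}$ completely (Theorem 2). The last term of (3) is forced by an instance in the plane.

3. In particular, for path length at most $P$ and squared path length at most $S$, the optimal ratio is
$$\Theta\Big(\kappa^{1/3}+\min\big\{LP,\ \kappa^{1/5}(L\sqrt S)^{4/5}+L\sqrt S\big\}\Big). \tag{4}$$
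A bound on the individual jumps already gives a ratio that is independent of $T$, $P$ and $S$ (Corollary 1).

### 2.2 Unknown Budget

1. With no knowledge of the jumps, one version of LoC has ratio $O(\kappa^{1/3}+LP)$ on every instance. Another has ratio $O(\kappa^{1/9}\Gamma(\delta))$ on every instance (Theorem 3).

2. The factor $\kappa^{1/9}$ cannot be improved (Lemma 11).

### 2.3 Comparison with prior work

The bound $O(\kappa^{1/3}+LP)$ replaces $\kappa$ by $\kappa^{1/3}$ in (2) and removes both terms that involve $S$. A new algorithm is needed for this, because OMGD has unbounded ratio on every budget (Remark 2). Table 1 summarizes the comparison.

| Information | Restriction on the minimizers | Competitive ratio |
|---|---|---|
| full [5, 6] | none | $\Theta(\kappa^{1/3})$ |
| limited [7] | path lengths equal to $P$ and $S$ | at most (2) |
| limited (here) | $\sum_t\delta_t\le P$ | $\Theta(\kappa^{1/3}+LP)$ |
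| limited (here) | $\sum_t\delta_t^2\le S$ | $\Theta(\kappa^{1/3}+\kappa^{1/5}(L\sqrt S)^{4/5}+L\sqrt S)$ |
| limited (here) | $\max_t\delta_t\le\Delta$ | $\Theta(\kappa^{1/3}(1+L\Delta)^{2/3}+L\Delta)$ |
| limited (here) | any budget $\mathcal B$ | $\Theta(\Gamma(\mathcal B))$ |

*Table 1. Dimension-free ratios for linear switching cost and smooth, strongly convex functions.*

Shah, Chandrasekhar and Vaze [9] treat linear switching cost with one stale gradient and function value. They work on the interval $[0,1]$, and their ratio depends on a Lipschitz constant of the costs. Pan, Shi, Lin and Wierman [10] treat longer delays, but with squared switching costs.

We use several earlier ideas. Moving toward the minimizer goes back to [3]. Combining such a move with a descent step is how [6] obtains $\kappa^{1/3}$, and Lemma 4 and the first case of Lemma 5 carry out that idea for explicit gradient steps. Our one-step gradient estimates are the usual ones for smooth nonnegative losses [1, 11]. Lemma 9 is the lower bound of [5], slowed down to fit any budget.

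The new ingredients are the quantity $\Gamma$, the rule for passing between lagging and chasing, a potential centered at a moving anchor, and the lower bounds in Lemmas 10 and 11.

## 3. Problem Setting

The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and it contains the common starting point $x_0=0$. The algorithm knows $\mathcal X$, $L$ and $\mu$.

**Assumption 1.** Before choosing $x_t$, the algorithm may query $\nabla f_{t-1}$ at finitely many points of $\mathcal X$. It receives no other new information.

**Assumption 2.** Each $f_t:\mathbb R^d\to[0,\infty)$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, and its global minimizer $x_t^\star$ lies in $\mathcal X$.

We impose the curvature conditions on all of $\mathbb R^d$, as in [5]. In [7] they are imposed on $\mathcal X$, with the minimizers in its interior. The two versions agree when $\mathcal X=\mathbb R^d$.

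**Definition 1.** A *budget* is a set $\mathcal B$ of finite nonnegative sequences with two properties:

- it is closed under permuting entries, decreasing entries, and inserting or deleting zeros;
- for some $\varepsilon>0$, it contains every sequence with sum at most $\varepsilon$.

An algorithm is *$c$-competitive on $\mathcal B$* if $\mathbb E\,C_{\mathcal A}\le c\,C_{\mathsf{OPT}}$ for all $d$, $\mathcal X$ and $T$, and every fixed instance with $(\delta_1,\dots,\delta_T)\in\mathcal B$.

Subtracting $f_t(x_t^\star)$ from $f_t$ changes no gradient, and it lowers $C_{\mathcal A}$ and $C_{\mathsf{OPT}}$ by the same nonnegative amount. For upper bounds we may therefore assume that $f_t(x_t^\star)=0$. Then, for all $x$ and $x'$,

$$\tfrac\mu2\|x-x_t^\star\|^2\le f_t(x)\le\tfrac L2\|x-x_t^\star\|^2,\qquad \|\nabla f_t(x)\|^2\le 2Lf_t(x), \tag{5}$$

$$f_t(x')\le 2f_t(x)+L\|x'-x\|^2. \tag{6}$$

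The bounds in (5) are standard, and (6) follows from smoothness and the gradient bound in (5).

## 4. Algorithm

We first show that gradients suffice to estimate the minimizer and the value of the previous function. The proof is in Appendix A.

**Lemma 1.** *Let $f$ satisfy Assumption 2, with minimizer $x^\star$ and $f(x^\star)=0$. Given $y,w\in\mathcal X$, one can use $O(\sqrt\kappa\log 2\kappa)$ gradient queries in $\mathcal X$ to compute $v\in\mathcal X$ and a number $\hat F$ such that*

$$\|v-x^\star\|\le\frac{\min\{\|y-x^\star\|,\|w-x^\star\|\}}{16\sqrt\kappa},\qquad f(v)\le\frac{f(y)}{256},\qquad \frac{f(y)}2\le\hat F\le f(y).$$

LoC maintains a *lagging point* $y_t$ and an *anchor* $z_t$. Both are pulled toward the estimated minimizer $v_t$, and only $y_t$ takes gradient steps. The algorithm plays the lagging point while the pair is within a radius $R_t$ of the estimate. It plays the estimate itself beyond distance $2R_t$, and it interpolates in between.

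We write $Y_t=(y_t,z_t)$ and $V_t=(v_t,v_t)$, which are points of $\mathbb R^{2d}$. Let $\phi(a)=\min\{1,\max\{0,a-1\}\}$.

---

**Algorithm 1: Lag-or-Chase (LoC)**

**Input:** $\mathcal X$, $L$, $\mu$, and a rule for choosing radii $R_1\le R_2\le\cdots$ in $(0,\infty]$. The radius $R_t$ may depend on $v_1,\dots,v_t$.

Set $x_1=y_1=z_1=v_0=0$. After playing $x_t$, compute $x_{t+1}$ as follows.

1. **Estimate.** Apply Lemma 1 to $f_t$ with $y=y_t$ and $w=v_{t-1}$ to obtain $v_t$ and $\hat F_t$. Set $r_t=\|Y_t-V_t\|$.
2. **Descend.** Set $\chi_t=1$ if $r_t\le 3R_t$, and $\chi_t=0$ otherwise. Put
$$\eta_t=\frac{\chi_t}{4L}\min\Big\{1,\sqrt{L\hat F_t}\Big\},\qquad y_t'=\Pi_{\mathcal X}\big(y_t-\eta_t\nabla f_t(y_t)\big),\qquad Y_t'=(y_t',z_t).$$
3. **Pull.** Put $\theta_t=\min\{1,\mu r_t\}$ and $Y_{t+1}=(1-\theta_t)Y_t'+\theta_tV_t$.
4. **Act.** Put $s_t=\|Y_{t+1}-V_t\|$ and $x_{t+1}=y_{t+1}+\phi(s_t/R_t)\,(v_t-y_{t+1})$.

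---

All these points lie in $\mathcal X$, and the algorithm obeys Assumption 1. For the analysis we also run the four steps for $t=T$. Since $x_1=x_0$,

$$C_{\mathrm{LoC}}\le\sum_{t=1}^T\big(f_t(x_t)+\|x_{t+1}-x_t\|\big). \tag{7}$$

The algorithm does not see the true jumps, but it can compute

$$\hat\delta_t=\|V_t-V_{t-1}\|,\qquad \hat\Gamma_t=\Gamma(\hat\delta_1,\dots,\hat\delta_t).$$

By (3), $\hat\Gamma_t$ is nondecreasing in $t$, and $L\hat\delta_t\le\hat\Gamma_t$. The next lemma, proved in Appendix B, compares these quantities with the true ones.

**Lemma 2.** *We have $\hat\Gamma_T\le2\Gamma(\delta)$ and $\sum_t\hat\delta_t\le 2P$. Moreover, $f_t(v_{t-1})\le L\hat\delta_t^2$ for every $t$.*

**Remark 1.** The anchor is never played. In the usual analysis of gradient descent, a unit move of $\mathsf{OPT}$ changes the potential $\|y-u\|^2$ by an amount proportional to the distance from $y$ to the position $u$ of $\mathsf{OPT}$. That distance is not bounded in terms of the radius. With the potential $\|y-u\|^2-\|z-u\|^2$, the change is at most $2\|y-z\|$, which the algorithm controls.

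## 5. Known Budget

### 5.1 Competitive Ratio

Let $u_t$ be the actions of $\mathsf{OPT}$, with $u_0=0$. We put $r_0=s_0=0$ and define

$$U_t=(u_t,u_t),\qquad h_t=f_t(u_t),\qquad F_t=f_t(y_t),\qquad N_t=\|Y_t-U_t\|.$$

Let $\psi(r)=\min\{r,\mu r^2\}$, so that $\theta_tr_t=\psi(r_t)$. Call round $t$ *active* if $\chi_t=1$, and let $G$ be the set of active rounds with $F_t>4h_t$. Lemmas 3 to 6 hold for every choice of radii.

#### 5.1.1 Lower Bounding the Cost of OPT

We begin with the effect of a single round.

**Lemma 3.** *For every $t$, the following hold.*

*(a) $\|y_t'-y_t\|\le\chi_tF_t/2$, and for all $u\in\mathcal X$,*
$$\|y_t'-u\|^2\le\|y_t-u\|^2-\tfrac32\eta_tF_t+2\eta_tf_t(u).$$

*(b) $0.7\,r_t\le\|Y_t'-V_t\|\le r_t$. Moreover, $s_t\le r_t$ and $|r_t-s_{t-1}|\le\hat\delta_t$.*

*(c) $\|V_t-U_t\|\le r_t/10+2\sqrt{h_t/\mu}$, and $\theta_t\|V_t-U_t\|\le\frac9{40}\psi(r_t)+8h_t$.*

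*Proof.* (a) By (5), the step has length at most $\eta_t\sqrt{2LF_t}$, and $\eta_t\le\frac{\chi_t}4\sqrt{F_t/L}$. This gives the first claim. Nonexpansiveness of the projection, convexity and (5) give

$$\|y_t'-u\|^2\le\|y_t-u\|^2-2\eta_t\big(F_t-f_t(u)\big)+2L\eta_t^2F_t .$$

The second claim follows because $\eta_t\le1/(4L)$.

(b) Lemma 1 and the triangle inequality give $\|y_t-x_t^\star\|\le\frac{16}{15}r_t$ and $\|v_t-x_t^\star\|\le\frac1{15}r_t$. The descent step therefore has length at most $\frac14\|y_t-x_t^\star\|\le0.3\,r_t$, which proves the lower bound. The upper bound follows from (a) with $u=v_t$, since $f_t(v_t)\le F_t/256$. Then $s_t=(1-\theta_t)\|Y_t'-V_t\|\le r_t$. The last claim is the triangle inequality.

(c) We have $\|V_t-U_t\|\le\sqrt2\,\|v_t-x_t^\star\|+\sqrt2\,\|u_t-x_t^\star\|$, so the first claim follows from $\|v_t-x_t^\star\|\le r_t/15$ and (5). Since $\theta_t^2\le\mu\psi(r_t)$,

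$$2\theta_t\sqrt{h_t/\mu}\le2\sqrt{\psi(r_t)h_t}\le\psi(r_t)/8+8h_t,$$

which gives the second claim. ∎

**Lemma 4.** *The cost of $\mathsf{OPT}$ satisfies*

$$18\,C_{\mathsf{OPT}}\ \ge\ \|Y_{T+1}-U_T\|+\frac14\sum_{t=1}^T\psi(r_t)+\sum_{t\in G}\frac{\eta_tF_t}{2N_t}.$$

*Proof.* We follow the distance $\|Y-U\|$, which starts at $\|Y_1-U_0\|=0$. In round $t$ it changes three times.

First, the move from $U_{t-1}$ to $U_t$ increases it by at most $\sqrt2\,\|u_t-u_{t-1}\|$.

Next comes the descent step. For $t\in G$, Lemma 3(a) gives $\|Y_t'-U_t\|^2\le N_t^2-\eta_tF_t$. Hence $N_t>0$, and the distance decreases by at least $\eta_tF_t/(2N_t)$. For $t\notin G$, it increases by at most $\chi_tF_t/2\le2h_t$.

Finally, for the pull, convexity and Lemma 3(b), (c) give

$$\begin{aligned}
\|Y_{t+1}-U_t\|-\|Y_t'-U_t\|&\le\theta_t\big(\|V_t-U_t\|-\|Y_t'-U_t\|\big)\\
&\le\theta_t\big(2\|V_t-U_t\|-\|Y_t'-V_t\|\big)\le16h_t-\tfrac14\psi(r_t).
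\end{aligned}$$

Summing the three changes over $t$ proves the lemma. ∎

#### 5.1.2 Upper Bounding the Cost of LoC

We first bound the cost of lagging. Let $\bar r=\max_t\chi_tr_t$.

**Lemma 5.** *We have*

$$\sum_{t=1}^T\big(\chi_tF_t+\|Y_{t+1}-Y_t\|\big)\lesssim(\kappa^{1/3}+L\bar r)\,C_{\mathsf{OPT}}.$$

*Proof.* Lemma 3 gives $\|Y_{t+1}-Y_t\|\le\chi_tF_t/2+\psi(r_t)$, and active rounds outside $G$ have $F_t\le4h_t$. By Lemma 4, it remains to bound $\sum_{t\in G}F_t$.

*Case 1: rounds $t\in G$ with $L\hat F_t<1$.* Here $\eta_t^2\ge F_t/(32L)$, so

$$F_t^3\le32\kappa\Big(\frac{\eta_tF_t}{N_t}\Big)^2\mu N_t^2,\qquad\text{and hence}\qquad F_t\lesssim\kappa^{1/3}\Big(\frac{\eta_tF_t}{N_t}+\mu N_t^2\Big).$$

By Lemma 3(c), $N_t\le1.1\,r_t+2\sqrt{h_t/\mu}$. Since $r_t\le\bar r$,

$$\mu N_t^2\le3\mu r_t^2+8h_t\le3(1+\mu\bar r)\psi(r_t)+8h_t .$$

By Lemma 4, these rounds contribute $O(\kappa^{1/3}(1+\mu\bar r))\,C_{\mathsf{OPT}}$. This suffices because $\kappa^{1/3}\mu\le L$.

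*Case 2: rounds $t\in G$ with $L\hat F_t\ge1$.* Here $F_t=4L\eta_tF_t$, so it suffices to prove that

$$\sum_{t=1}^T\eta_tF_t\lesssim(1/L+\bar r)\,C_{\mathsf{OPT}}. \tag{8}$$

For $Y=(y,z)$, define

$$Q(Y,u)=\|y-u\|^2-\|z-u\|^2=\langle y-z,\ y+z-2u\rangle .$$

Every pair $Y_t$ or $Y_t'$ satisfies $\|y-z\|\le\sqrt2\,\bar r$. Indeed, this holds initially, and the pull multiplies $y-z$ by $1-\theta_t$. An inactive descent step changes nothing, and after an active one, $\|y_t'-z_t\|\le\sqrt2\,\|Y_t'-V_t\|\le\sqrt2\,r_t$. Consequently, these pairs satisfy

$$|Q(Y,u)|\le2\bar r\,\|Y-(u,u)\|\quad\text{for all }u. \tag{9}$$

We now follow $Q$ through round $t$. The move of $\mathsf{OPT}$ increases it by at most $2\sqrt2\,\bar r\|u_t-u_{t-1}\|$. By Lemma 3(a), the descent step increases it by at most $h_t/(2L)-\eta_tF_t$. For the pull, direct expansion gives

$$Q(Y_{t+1},u_t)=(1-\theta_t)\,Q(Y_t',u_t)-\theta_t(1-\theta_t)\,Q(Y_t',v_t).$$

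By (9) and Lemma 3(b), (c), the pull therefore increases $Q$ by at most

$$2\bar r\,\theta_t\big(2r_t+\|V_t-U_t\|\big)\le\bar r\big(5\psi(r_t)+16h_t\big).$$

Initially $Q=0$, and by (9) its final value is at least $-2\bar r\|Y_{T+1}-U_T\|$. Summing over $t$ and applying Lemma 4 proves (8). ∎

The next lemma pays for chasing, and it is where the form of $\Gamma$ enters. If the minimizer has moved far from the pair, then the first entry of the inner minimum in (3) is large, so the second must be small. Part (b) is needed only in Section 6.

**Lemma 6.** *Let $\tau\le T$ and $\rho>\hat\Gamma_\tau/L$. Suppose that $r_t\ge2\rho$ for some $t\le\tau$, and let $I=\{t\le\tau:r_t>\rho\}$.*

*(a) We have $\sum_{t\in I}(L\hat\delta_t^2+\hat\delta_t)\le144\,\hat\Gamma_\tau\,C_{\mathsf{OPT}}$.*

*(b) If also $\rho\ge\kappa^{1/9}\hat\Gamma_\tau/L$, then $\rho\le72\,\kappa^{1/9}C_{\mathsf{OPT}}$.*

*Proof.* Write $g=\hat\Gamma_\tau$ and $k=|I|$. Since $\psi$ is increasing, Lemma 4 gives

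$$k\,\psi(\rho)\le72\,C_{\mathsf{OPT}}. \tag{10}$$

Choose $t_1\le\tau$ with $r_{t_1}\ge2\rho$, and let $t_0\ge0$ be the last earlier time with $r_{t_0}\le\rho$. The rounds $t_0+1,\dots,t_1$ lie in $I$. Lemma 3(b) gives $r_t\le r_{t-1}+\hat\delta_t$, so $\sum_{t\in I}\hat\delta_t\ge\rho$.

Thus the sequence $(\hat\delta_1,\dots,\hat\delta_\tau)$ has $LP_k\ge L\rho>g$. By (3), it must have $\kappa L^2S_k/k\le g^3$. Together with the Cauchy–Schwarz inequality, this gives

$$\sum_{t\in I}L\hat\delta_t^2\le\frac kL\cdot\frac{g^3}{\kappa},\qquad\quad \rho\le\sum_{t\in I}\hat\delta_t\le\frac kL\sqrt{\frac{g^3}\kappa}. \tag{11}$$

(a) Since $g^3\ge\kappa$, both sums in (11) are at most $kg^3/(\kappa L)\le kg\mu\rho^2$. Since $\hat\delta_t\le g/L\le\rho$ for $t\le\tau$, and $g\ge1$, both are also at most $kg\rho$. Hence each is at most $kg\,\psi(\rho)$, and (10) applies.

(b) The second part of (11) gives $k\ge L\rho\sqrt{\kappa/g^3}$. Therefore

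$$k\mu\rho\ge\frac{(L\rho)^2}{\sqrt{\kappa g^3}}\ge\kappa^{2/9}\sqrt{g/\kappa}\ge\kappa^{2/9-1/3}=\kappa^{-1/9}.$$

Thus $k\psi(\rho)=\rho\min\{k,k\mu\rho\}\ge\kappa^{-1/9}\rho$, and (10) applies again. ∎

The action $x_t$ is computed with the radius $R_{t-1}$. We compare it with

$$\tilde x_t=y_t+\phi(s_{t-1}/R_t)\,(v_{t-1}-y_t),$$

which equals $x_t$ when $t=1$ or $R_t=R_{t-1}$.

**Lemma 7.** *Suppose that the radii are finite, that $R_t\ge3\hat\Gamma_t/L$ for all $t$, and that the radius at least doubles whenever it changes. Then*

$$\max\{f_t(x_t),f_t(\tilde x_t)\}\le\chi_tF_t+L\hat\delta_t^2\quad\text{for every }t, \tag{12}$$

$$\sum_{t=1}^T\big(\chi_tF_t+f_t(\tilde x_t)+\|x_{t+1}-\tilde x_t\|\big)\lesssim LR_T\,C_{\mathsf{OPT}}. \tag{13}$$

*Proof.* Note that $\hat\delta_t\le R_t/3$. Both $x_t$ and $\tilde x_t$ are convex combinations of $y_t$ and $v_{t-1}$. If either gives positive weight to $y_t$, then $s_{t-1}<2R_t$, so $r_t\le3R_t$ and $\chi_t=1$. Convexity and Lemma 2 now give (12).

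Call $t$ a *chasing round* if $\max\{s_{t-1},s_t\}>R_t$. In any other round we have $\tilde x_t=y_t$, $x_{t+1}=y_{t+1}$ and $\chi_t=1$. The summand in (13) is then at most $2\chi_tF_t+\|Y_{t+1}-Y_t\|$.

For a chasing round, consider the map $\Psi(E)=\phi(\|E\|/R_t)\,E$ on $\mathbb R^{2d}$. It is $3$-Lipschitz. To see this, let $\|E'\|\le\|E\|$ and write

$$\Psi(E)-\Psi(E')=\phi\big(\|E\|/R_t\big)(E-E')+\Big(\phi\big(\|E\|/R_t\big)-\phi\big(\|E'\|/R_t\big)\Big)E'.$$

The last term vanishes if $\|E'\|\ge2R_t$, and otherwise has norm at most $2\|E-E'\|$.

The points $\tilde x_t$ and $x_{t+1}$ are the first components of $Y_t-\Psi(Y_t-V_{t-1})$ and $Y_{t+1}-\Psi(Y_{t+1}-V_t)$. Hence $\|x_{t+1}-\tilde x_t\|\le4\|Y_{t+1}-Y_t\|+3\hat\delta_t$. With (12), the left side of (13) is at most

$$4\sum_{t=1}^T\big(\chi_tF_t+\|Y_{t+1}-Y_t\|\big)+3\sum_{t\text{ chasing}}\big(L\hat\delta_t^2+\hat\delta_t\big).$$

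The first sum is $O(LR_T)\,C_{\mathsf{OPT}}$ by Lemma 5, because $\bar r\le3R_T$ and $\kappa^{1/3}\le LR_T$.

For the second sum, fix a value $R$ taken by the radius in some chasing round. Let $\tau$ be the last round with $R_\tau=R$, and put $\rho=R/2>\hat\Gamma_\tau/L$. By Lemma 3(b), each chasing round $t$ with $R_t=R$ satisfies

$$\max\{r_{t-1},r_t\}>2\rho\qquad\text{and}\qquad r_t\ge\max\{s_t,\ s_{t-1}-R/3\}>\rho .$$

By Lemma 6(a), these rounds contribute at most $144\,\hat\Gamma_\tau C_{\mathsf{OPT}}\le48LR\,C_{\mathsf{OPT}}$. The distinct values of the radius sum to at most $2R_T$, which proves (13). ∎

#### 5.1.3 Bounding the Competitive Ratio of LoC

**Theorem 1.** *Under Assumptions 1 and 2, LoC with the constant radius $R_t=6\gamma/L$ satisfies $C_{\mathrm{LoC}}\lesssim\gamma\,C_{\mathsf{OPT}}$ on every instance with $\Gamma(\delta)\le\gamma$. In particular, if $\Gamma(\mathcal B)<\infty$, the choice $\gamma=\Gamma(\mathcal B)$ is $O(\Gamma(\mathcal B))$-competitive on $\mathcal B$.*

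*Proof.* Lemma 2 gives $R_t\ge3\hat\Gamma_t/L$. Since the radius is constant, $\tilde x_t=x_t$ for all $t$. Now combine (7) and (13). ∎

### 5.2 Lower Bounds on the Competitive Ratio

All our lower bounds use $\mathcal X=\mathbb R^d$ and quadratic functions. The algorithm may be randomized and may know $f_1,\dots,f_{t-1}$ completely when it chooses $x_t$. In Lemmas 8 to 10, we fix an algorithm that is $c$-competitive on a budget $\mathcal B$ and treat the three terms of (3) separately.

**Lemma 8.** *For every $\delta\in\mathcal B$, we have $c\ge L\delta_{(1)}/2$.*

*Proof.* Let $d=T=1$ and $f_1(x)=\frac L2(x\pm\delta_{(1)})^2$ with a uniformly random sign. The expected cost of the algorithm is at least $L\delta_{(1)}^2/2$, while $C_{\mathsf{OPT}}\le\delta_{(1)}$. ∎

**Lemma 9.** *We have $c\ge\kappa^{1/3}/34$. This holds in the full information setting as well.*

The proof of Lemma 9 is in Appendix C. The next lemma makes precise the choice between lagging and chasing described in Section 1.

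**Lemma 10.** *Let $\delta\in\mathcal B$, and suppose that $\gamma=\Gamma(\delta)$ exceeds both $\kappa^{1/3}$ and $4L\delta_{(1)}$. Then $c>\gamma/160$, already in dimension two.*

*Proof.* Put $\rho=\gamma/(4L)$, so that $\delta_{(1)}<\rho$. By hypothesis, $\gamma$ equals the last term of (3). Let $k$ be the smallest index with $LP_k\ge\gamma$. It is at most the maximizing index in (3), and $S_j/j$ is nonincreasing in $j$. Hence

$$4\rho\le P_k\le5\rho,\qquad \kappa L^2S_k/k\ge\gamma^3. \tag{14}$$

Among $\delta_{(1)},\dots,\delta_{(k)}$, the entries of even rank sum to at least $(P_k-\delta_{(1)})/2\ge\rho$. The squares of the entries of odd rank sum to at least $S_k/2$. We build a random instance with $k$ rounds.

*Phase 1.* In $\lfloor k/2\rfloor$ rounds, the minimizer moves along the segment from $0$ to $(\rho,0)$. Its steps are bounded by the respective entries of even rank, and $f_t(x)=\frac\mu2\|x-x_t^\star\|^2$.

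*Phase 2.* There is one round $t$ for each entry of odd rank, which we denote by $a_t$. The minimizer is rotated about the origin by the angle $\sigma_t\alpha_t$. Here $\alpha_t=a_t/\rho\le1$, and the $\sigma_t$ are independent uniform signs. Let $p_t=x_t^\star/\rho$, let $q_t$ be $p_t$ rotated by $\pi/2$, and put

$$f_t(x)=\frac\mu2\big(\langle x,p_t\rangle-\rho\big)^2+\frac L2\langle x,q_t\rangle^2 .$$

A chord is no longer than its arc, so the jump sequence of every realization lies in $\mathcal B$. Staying at the origin shows that $C_{\mathsf{OPT}}\le k\mu\rho^2/2$.

Suppose that $c\le\gamma/160=L\rho/40$. Fix a round $t$ of Phase 2 and the signs before it. Consider the alternative instance that has the same first $t-1$ functions and ends with $\frac L2\|x-x_{t-1}^\star\|^2$. Its jump sequence also lies in $\mathcal B$, and following its minimizers costs at most $P_k\le5\rho$. The distribution of $x_t$ is the same in both instances, so

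$$\tfrac L2\,\mathbb E\|x_t-x_{t-1}^\star\|^2\le5c\rho\le L\rho^2/8 .$$

It follows that $\mathbb E\langle x_t,p_{t-1}\rangle\ge\rho/2$, and hence $\mathbb E\langle x_t,p_{t-1}\rangle^2\ge\rho^2/4$.

In the original instance, $q_t=\cos\alpha_t\,q_{t-1}-\sigma_t\sin\alpha_t\,p_{t-1}$, and $\sigma_t$ is independent of $x_t$. Since $\sin^2\alpha_t\ge\alpha_t^2/2$,

$$\mathbb E f_t(x_t)\ge\frac L2\sin^2\alpha_t\ \mathbb E\langle x_t,p_{t-1}\rangle^2\ge\frac{La_t^2}{16}.$$

Averaging over the earlier signs and summing over $t$ shows that the expected cost is at least $LS_k/32$. By (14),

$$c\ge\frac{LS_k/32}{k\mu\rho^2/2}=\frac{\kappa L^2S_k}{k\gamma^2}\ge\gamma,$$

which contradicts $c\le\gamma/160$. ∎

**Theorem 2.** *For every budget $\mathcal B$ and all $0<\mu\le L$, every algorithm that knows at most $f_1,\dots,f_{t-1}$ at time $t$ has ratio at least $\Gamma(\mathcal B)/160$ on $\mathcal B$. Hence the optimal competitive ratio on $\mathcal B$ in the limited information setting is $\Theta(\Gamma(\mathcal B))$.*

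*Proof.* Fix $\delta\in\mathcal B$. Use Lemma 8 if $\Gamma(\delta)\le4L\delta_{(1)}$, Lemma 9 if $\Gamma(\delta)=\kappa^{1/3}$, and Lemma 10 otherwise. Taking the supremum over $\delta$ gives the lower bound. Theorem 1 gives the upper bound. ∎

Evaluating $\Gamma(\mathcal B)$, as we do in Appendix D, gives the following special cases.

**Corollary 1.** *In the limited information setting, the optimal competitive ratio is:*

*(a) the quantity in (4), for the budget $\sum_t\delta_t\le P$, $\sum_t\delta_t^2\le S$, where $P,S\in(0,\infty]$;*

*(b) $\Theta\big(\kappa^{1/3}(1+L\Delta)^{2/3}+L\Delta\big)$, for the budget $\max_t\delta_t\le\Delta$, where $\Delta>0$.*

**Remark 2.** OMGD is not competitive on any budget. Take $d=1$, $f_1(x)=\frac L2(x-a)^2$ and $f_2(x)=\frac L2x^2$. OMGD uses step size $1/L$, so it plays $x_2=a$ and pays at least $a$. Staying at $0$ costs $La^2/2$. The ratio tends to infinity as $a\to0$, and every budget admits this instance for small $a$.

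**Discussion:** By [6] and Lemma 9, the optimal full information ratio is $\Theta(\kappa^{1/3})$ on every budget. The delay therefore costs a factor of $\Theta(\Gamma(\mathcal B)/\kappa^{1/3})$. For the three specific budgets in Table 1, this factor is constant exactly when $LP=O(\kappa^{1/3})$, $L\sqrt S=O(\kappa^{1/6})$ and $L\Delta=O(1)$, respectively. In the last case, both path lengths may be arbitrarily large.

## 6. Unknown Budget

Theorem 1 uses the budget only to choose one number, the radius. We now determine what is lost when this number is not supplied.

### 6.1 Competitive Ratio

**Theorem 3.** *Under Assumptions 1 and 2, the following hold on every instance.*

*(a) LoC with $R_t=\infty$ satisfies $C_{\mathrm{LoC}}\lesssim(\kappa^{1/3}+LP)\,C_{\mathsf{OPT}}$.*

*(b) Let $R_t$ be the smallest number of the form $2^j$, $j\in\mathbb Z$, that is at least $3\kappa^{1/9}\hat\Gamma_t/L$. Then $C_{\mathrm{LoC}}\lesssim\kappa^{1/9}\,\Gamma(\delta)\,C_{\mathsf{OPT}}$.*

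*Proof.* (a) Every round is active, and $x_t=y_t$. Lemmas 2 and 3(b) give $\bar r\le\sum_t\hat\delta_t\le2P$. Now apply (7) and Lemma 5.

(b) The hypotheses of Lemma 7 hold, and Lemma 2 gives $LR_T\le12\kappa^{1/9}\Gamma(\delta)$. It remains to account for the rounds with $x_t\ne\tilde x_t$.

In such a round, $t\ge2$, $R_t>R_{t-1}$ and $s_{t-1}>R_{t-1}$. Since $r_{t-1}\ge s_{t-1}$, Lemma 6(b) applies with $\tau=t-1$ and $\rho=s_{t-1}/2$. It gives

$$\|x_t-\tilde x_t\|\le s_{t-1}\le144\,\kappa^{1/9}C_{\mathsf{OPT}}.$$

Take the smaller of the two bounds on $f_t(x_t)$ given by (6) and (12), and use $\min\{\hat\delta_t^2,s_{t-1}^2\}\le\hat\delta_ts_{t-1}$. This yields

$$f_t(x_t)+\|x_{t+1}-x_t\|\le\chi_tF_t+2f_t(\tilde x_t)+\|x_{t+1}-\tilde x_t\|+(L\hat\delta_t+1)\,s_{t-1}.$$

The first three terms on the right are covered by (13). The last is at most $2\hat\Gamma_ts_{t-1}\le96LR_t\,C_{\mathsf{OPT}}$. These rounds have distinct radii, whose sum is at most $2R_T$. Hence (7) and (13) give $C_{\mathrm{LoC}}\lesssim LR_T\,C_{\mathsf{OPT}}$. ∎

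### 6.2 Lower Bound on the Competitive Ratio

Theorem 3(a) is optimal for all path length budgets at once. No algorithm is optimal for all budgets at once, and the loss in Theorem 3(b) is necessary even on the line.

**Lemma 11.** *Suppose that a randomized algorithm knows at most $f_1,\dots,f_{t-1}$ at time $t$ and satisfies $\mathbb E\,C_{\mathcal A}\le\beta\,\Gamma(\delta)\,C_{\mathsf{OPT}}$ on every instance with $\mathcal X=\mathbb R$. Then $\beta\ge\kappa^{1/9}/20$.*

*Proof.* Let $k=\lceil\kappa^{4/9}\rceil$ and $\rho=k/L$. For $t\le k$, put $f_t(x)=\frac\mu2(x-t/L)^2$. Consider two choices for the last function.

- Let $f_{k+1}(x)=\frac L2(x-\rho)^2$. Every jump is at most $1/L$, so $\Gamma(\delta)=\kappa^{1/3}$. Following the minimizers gives $C_{\mathsf{OPT}}\le\rho$.
- Let $f_{k+1}(x)=\frac L2x^2$. The path length is $2\rho$, so $\Gamma(\delta)\le\max\{\kappa^{1/3},2L\rho\}=2k$. Staying at $0$ gives $C_{\mathsf{OPT}}\le k\mu\rho^2/2$.

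The action $x_{k+1}$ has the same distribution in both instances, and the two final functions sum to at least $L\rho^2/4$ at every point. Hence

$$L\rho^2/4\le\beta\big(\kappa^{1/3}\rho+k^2\mu\rho^2\big).$$

Dividing by $L\rho^2$ gives $\frac14\le\beta(\kappa^{1/3}/k+k^2/\kappa)\le5\beta\kappa^{-1/9}$. ∎

## 7. Conclusion

With linear switching cost and delayed gradients, the optimal dimension-free competitive ratio on any jump budget is given, up to a constant, by the quantity $\Gamma$ in (3). It is attained by lagging within a radius of order $\Gamma/L$ and chasing the minimizer beyond that radius. If the budget is unknown, the best possible loss is a factor of $\Theta(\kappa^{1/9})$. We have not determined the optimal ratio in each fixed dimension, the ratio for restrictions that depend on the order of the jumps, or the smallest number of gradients per round that suffices.

## Appendix A. Proof of Lemma 1

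We use the following guarantee for the accelerated method of [12]. Let $f$ be convex and $L$-smooth, with a global minimizer $x^\star\in\mathcal X$. Starting from $w_0\in\mathcal X$, the method makes $n$ gradient queries in $\mathcal X$ and returns $w_n\in\mathcal X$ with

$$f(w_n)-f(x^\star)\le c_0L\|w_0-x^\star\|^2/n^2,$$

where $c_0$ is an absolute constant. By strong convexity, a run with $n=\lceil\sqrt{8c_0\kappa}\rceil$ halves the distance to $x^\star$.

Start from whichever of $y$ and $w$ has the smaller gradient norm. Since $\mu\|x-x^\star\|\le\|\nabla f(x)\|\le L\|x-x^\star\|$, this point is within distance $\kappa\min\{\|y-x^\star\|,\|w-x^\star\|\}$ of $x^\star$. After $\lceil\log_2(16\kappa^{3/2})\rceil$ consecutive runs, we obtain a point $v$ that satisfies the first claim. The second claim then follows from (5).

Let $\varphi(a)=f(v+a(y-v))$ and $m=\lceil7\sqrt\kappa\rceil$, and put

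$$\hat F=\frac1m\sum_{j=0}^{m-1}\varphi'(j/m).$$

This takes $m$ gradient queries in $\mathcal X$. Since $\varphi'$ is nondecreasing,

$$f(y)-f(v)-\frac{\varphi'(1)-\varphi'(0)}m\le\hat F\le f(y)-f(v).$$

By (5) and the first two claims,

$$\varphi'(1)-\varphi'(0)\le\big(\|\nabla f(y)\|+\|\nabla f(v)\|\big)\|y-v\|\le\big(\tfrac{17}{16}\big)^2\,2\sqrt\kappa\,f(y)\le3\sqrt\kappa\,f(y).$$

Hence $f(y)\ge\hat F\ge(1-\frac1{256}-\frac37)f(y)\ge f(y)/2$. ∎

## Appendix B. Proof of Lemma 2

Let $e_t=\|v_t-x_t^\star\|$, so that $e_0=0$, and put $\delta_t=0$ for $t\le0$. Lemma 1 gives $e_t\le(e_{t-1}+\delta_t)/16$. Thus $e_t\le\sum_{j\ge0}16^{-j-1}\delta_{t-j}$, and

$$\hat\delta_t\le\sqrt2\,(\delta_t+e_t+e_{t-1})\le\sum_{j\ge0}b_j\delta_{t-j},$$

where $b_j\ge0$ and $\sum_jb_j=\frac{17}{15}\sqrt2<2$.

The quantities $P_k$ and $\sqrt{S_k}$ are the largest $\ell_1$ and $\ell_2$ norms of a subsequence of $k$ entries. They are therefore monotone, homogeneous and subadditive, and shifting a sequence does not increase them. Hence $P_k(\hat\delta)\le2P_k(\delta)$ and $S_k(\hat\delta)\le4S_k(\delta)$ for every $k$. This proves the first two claims.

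Finally, Lemma 1 and the triangle inequality give $\|v_{t-1}-x_t^\star\|\le\frac{16}{15}\|v_{t-1}-v_t\|\le\hat\delta_t$. The last claim follows from (5). ∎

## Appendix C. Proof of Lemma 9

Let $d=\lfloor\kappa^{2/3}\rfloor$ and $a=1/(Lm)$, where $m$ is a large integer. Let $\sigma_1,\dots,\sigma_d$ be independent uniform signs. The instance has $d$ stages, and stage $i$ repeats the function

$$\frac L2\big(x^{(i)}-\sigma_ia\big)^2+\frac\mu2\sum_{j\ne i}\big(x^{(j)}\big)^2$$

for $m$ rounds. The path length is at most $2da$, so the jump sequence lies in $\mathcal B$ once $m$ is large enough.

Moving immediately to $a(\sigma_1,\dots,\sigma_d)$ and staying there gives

$$C_{\mathsf{OPT}}\le a\sqrt d+dm\cdot\frac\mu2da^2=a\Big(\sqrt d+\frac{d^2}{2\kappa}\Big)\le\frac32a\sqrt d .$$

The algorithm's position just before stage $i$ is independent of $\sigma_i$. With probability at least $1/2$, its $i$-th coordinate is at distance at least $a$ from $\sigma_ia$. In that event, the algorithm either moves at least $a/2$ during the stage or pays a hitting cost of at least $mLa^2/8=a/8$.

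Its expected total cost is therefore at least $da/16$. Since $d\ge\kappa^{2/3}/2$, we obtain $c\ge\sqrt d/24\ge\kappa^{1/3}/34$. ∎

## Appendix D. Proof of Corollary 1

By Theorem 2, it suffices to estimate $\Gamma(\mathcal B)$.

(a) Assume first that $P$ and $S$ are finite, and put $b=L\sqrt S$. Every sequence in the budget has $L\delta_{(1)}\le\min\{LP,b\}$ and $LP_k\le\min\{LP,b\sqrt k\}$. A minimum is at most a weighted geometric mean, so

$$\min\big\{b\sqrt k,\ (\kappa b^2/k)^{1/3}\big\}\le(b\sqrt k)^{2/5}(\kappa b^2/k)^{1/5}=\kappa^{1/5}b^{4/5}.$$

This proves the upper estimate in (4).

For the lower estimate, a single jump of size $\min\{P,\sqrt S\}$ gives $\Gamma(\mathcal B)\ge\max\{\kappa^{1/3},\min\{LP,b\}\}$. This suffices if $LP\le b$ or $\kappa\le b$. Otherwise, take

$$k=\big\lfloor\min\{(LP/b)^2,\ (\kappa/b)^{2/5}\}\big\rfloor\ge1$$

jumps of size $\sqrt{S/k}$. This sequence lies in the budget and satisfies

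$$LP_k=b\sqrt k\ge\tfrac1{\sqrt2}\min\{LP,\ \kappa^{1/5}b^{4/5}\},\qquad(\kappa L^2S_k/k)^{1/3}\ge\kappa^{1/5}b^{4/5}.$$

The cases with $P$ or $S$ infinite follow by taking increasing unions of budgets.

(b) We always have $S_k/k\le\Delta^2$, and the budget contains arbitrarily long sequences with all entries equal to $\Delta$. Therefore

$$\Gamma(\mathcal B)=\max\big\{\kappa^{1/3},\ L\Delta,\ \kappa^{1/3}(L\Delta)^{2/3}\big\}.$$

This is within a constant factor of the stated expression. ∎
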